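# A Square-Root Law for Adversarial Counterfactual Error in Lipschitz MDPs with Bounded Volume Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who perturbs every observation by at most $\epsilon$ can make a reinforcement learning agent err at every step. Existing guarantees add up these errors, so the counterfactual error they certify is of order $K\epsilon H$ or larger. Here $H$ is the effective horizon and $K$ is the standard Lipschitz constant of the value. We show that a memoryless policy can replace $H$ by $\sqrt H$. The policy samples a state from a softmax belief that favors nearby states of high nominal value, and acts as the nominal policy would there. For Lipschitz MDPs on compact spaces with bounded volume contraction, it loses $O(K\epsilon\sqrt{CH})$ against every history-dependent attack. The factor $C$ is logarithmic in $H/\epsilon$ when the dimension and system constants are fixed. If the nominal policy is optimal, the guarantee holds from all initial states at once. For this uniform guarantee and small $\epsilon$, the rate is optimal up to $\sqrt C$ among memoryless policies. It remains so among policies that depend continuously on the entire observation history and sample their actions independently. Deterministic memoryless policies can be forced to lose $\Omega(K\epsilon H)$.

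## 1 Introduction

Small perturbations of an agent's observations can destroy the performance of a well-trained policy (Zhang et al., 2020). The danger grows with the horizon $H=1/(1-\gamma)$, since each decision gives the adversary another opportunity. For a physical system, $H$ grows with the control frequency even when the task stays the same.

Belaire, Sinha and Varakantham (2025) measure the damage by the Adversarial Counterfactual Error (ACoE), the difference between the returns without and with an attack. To reduce it, they form a softmax belief about the true state from the current observation alone. Their beliefs, A2B and A3B, work well in experiments but have no performance guarantee. Their analysis leaves a remainder proportional to $\epsilon H$, and they leave the choice of score and the use of longer histories to future work.

We ask how small the error of a memoryless policy can be if the policy must also be nearly optimal. There is an apparent obstacle. Optimal policies are often discontinuous, as when an agent must pass an object on the left or on the right. A sharp policy lets the adversary flip the decision repeatedly, while a smooth policy hesitates even without an attack. We show that a suitable belief bounds the total cost of hesitation by an entropy, so this cost is not paid again at each step.

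**Contributions:**

- We give a belief that turns any stationary nominal policy into a robust memoryless one, without training against an adversary. Under Assumptions 1 and 2 below, with $\gamma\ell<1$, the cost of an attack is controlled by the sum of the *squared* perturbations (Theorem 4.1).
- We deduce the error bound $K\epsilon(1+\sqrt{2CH})$ (Theorem 4.2). A Hölder version covers dynamics that separate trajectories faster than the discount decays (Theorem 4.3).
- We prove lower bounds for guarantees that hold from every initial state (Theorem 5.1). They show that randomization is necessary for memoryless policies to attain this rate. They also show that continuous policies over observation histories, with independently sampled actions, cannot improve the exponent of $H$.

The table gives the resulting worst-case errors relative to the unattacked optimum. The upper bounds assume that an optimal stationary policy exists, deterministic for the first row. The lower bounds require $H\ge16$, with $\epsilon\le 1/(4H)$ in the first row and $\epsilon\le1/(4\sqrt H)$ in the others.

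| Policy class | Lower bound | Upper bound |
|---|---|---|
| Deterministic, memoryless | $K\epsilon H/80$ | $2K\epsilon H$ (standard) |
| Randomized, memoryless | $K\epsilon\sqrt H/110$ | $K\epsilon(1+\sqrt{2CH})$ |
| Continuous in the observation history, independent action draws | $K\epsilon\sqrt H/110$ | $K\epsilon(1+\sqrt{2CH})$ |

## 2 Related work

**Guarantees under observation attacks:** Zhang et al. (2020) bound the loss through the total variation between action distributions at nearby states. Sun and Zheng (2024) analyze pessimistic Q-learning in Lipschitz environments. Belaire et al. (2025) approximate ACoE by a surrogate, with remainder proportional to $(\xi+\epsilon)H$, where $\xi$ measures the sensitivity of the transitions. These analyses charge a first-order cost at each step. We know of no earlier bound of order $K\epsilon\sqrt H$, up to logarithms, relative to the unattacked optimum.

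**Smoothing:** Kumar, Levine and Feizi (2022) certify Gaussian-smoothed policies against attacks of bounded total energy. Their certificate compares the smoothed policy with its own unattacked performance, and does not bound the cost of smoothing. Controlling that cost is our main task. Block et al. (2023) use smoothed policies for imitation, with stabilizing low-level controllers that we do not assume.

**History-dependent defenses:** McMahan et al. (2024) and Kaplowitz et al. (2026) treat the problem as a partially observable game. The latter show that history can help, and that an exactly optimal robust policy for all initial states need not exist. Liu et al. (2024) adapt across episodes. Our policy uses neither history nor adaptation.

**Robust control:** It is classical that small measurement errors can trap a discontinuous feedback (Ledyaev and Sontag, 1999; Sontag, 1999). The usual remedies add a clock or hysteresis (Sontag, 1999; Prieur and Trélat, 2006; de Priester et al., 2022). Our lower bounds quantify this trapping for randomized policies. Acting for a nearby state of favorable value goes back to the extremal shift method (Krasovskii and Subbotin, 1988; Clarke et al., 1997).

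**Softmax sampling:** Our belief is an exponential mechanism (McSherry and Talwar, 2007). Its quadratic cost per step is the effect behind advanced composition in differential privacy (Dwork, Rothblum and Vadhan, 2010). Tilting a posterior toward high values appears in feel-good Thompson sampling (Zhang, 2022), and charging regret to entropy appears in Russo and Van Roy (2016). The new step here is a free-energy inequality for the pair formed by the physical state and the sampled state. It lets the agent discard its sample after every action.

## 3 Adversarial Counterfactual Error in Lipschitz MDPs

**Value without perturbations, $V$:** The state space is a compact metric space $(\mathcal S,\rho)$, with a Borel probability measure $\lambda$ of full support that serves as volume. For closed balls $B(s,\beta)$, write
$$v(\beta)=\inf_s\lambda(B(s,\beta))>0 .$$
Transitions have the form $s_{t+1}=F(s_t,a_t,\omega_t)$, with i.i.d. noise $\omega_t\sim P$. Rewards satisfy $R(s,a)\in[0,1]$, and $\gamma\in(0,1)$. The action and noise spaces are standard Borel, and all maps are measurable. We write $V^\pi$ for the discounted value of a policy and $V^*$ for the optimal value.

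**Assumption 1 (Lipschitz MDP).** There are $L,\ell>0$ such that, for all $x,z,a$,
$$|R(x,a)-R(z,a)|\le L\rho(x,z),\qquad \mathbb E_\omega\,\rho\big(F(x,a,\omega),F(z,a,\omega)\big)\le\ell\,\rho(x,z).$$

When $\gamma\ell<1$, we set $K=L/(1-\gamma\ell)$. Value iteration preserves $K$-Lipschitz functions, so $V^*$ and every $Q^*(\cdot,a)$ are $K$-Lipschitz (see Rachelson and Lagoudakis, 2010).

**Assumption 2 (Bounded volume contraction).** The image of $\lambda$ under $F(\cdot,a,\omega)$ has a density $j(\cdot,a,\omega)$ with respect to $\lambda$. The function $j$ is bounded and jointly measurable, and for some $D\ge0$,
$$\mathbb E_\omega\log j\big(F(s,a,\omega),a,\omega\big)\le D(1-\gamma)\qquad\text{for all }s,a .$$

Thus log-volumes shrink by at most $D$ per effective horizon, on average. Our bounds improve on the linear rate when $D$ and the covering term $\log(1/v)$ are small compared with $H$.

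For example, consider an $L_f$-Lipschitz control system on an invariant convex body in $\mathbb R^n$, or on a flat torus. Hold each action for time $h\le1$ and let $\gamma=e^{-h}$. Then $\ell=e^{L_fh}$ and $j\le e^{nL_fh}$, so $D=2nL_f$ works for every $h$. Also $\log(1/v(\beta))=O(n\log(1/\beta))$ as $\beta\to0$. On the torus, adding independent process noise changes none of these constants.

**Value with perturbations, $U$:** At time $t$, an attack $\nu$ chooses the observation $o_t\in\mathcal S$. It knows the policy, the state $s_t$ and the whole past, including the agent's past random draws. It does not know draws that have not yet been made. The attack has radius $\epsilon$ if $\rho(o_t,s_t)\le\epsilon$ always. Let $U^{\pi,\nu}(s)$ be the expected discounted return from $s$.

**Definition.** The worst-case error of a policy is
$$\operatorname{Err}_\epsilon(\pi)=\sup_s\ \sup_{\nu\text{ of radius }\epsilon}\big[V^*(s)-U^{\pi,\nu}(s)\big].$$

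The bracket is the sum of the nominal suboptimality $V^*-V^\pi$ and the counterfactual error $V^\pi-U^{\pi,\nu}$. Since $V^\pi\le V^*$ and the attack may report the truth, $\operatorname{Err}_\epsilon$ bounds both. Belaire et al. evaluate the first term of ACoE at the observed state, which adds at most $K\epsilon$ to this upper bound.

The standard baseline applies an optimal policy directly to $o_t$. Each action then has $Q^*$-regret at most $2K\epsilon$, and summing gives $\operatorname{Err}_\epsilon\le2K\epsilon H$.

## 4 Minimizing Counterfactual Error with Optimistic Beliefs

Fix a stationary nominal policy $\pi$, which may be randomized and discontinuous, and a start distribution $\mu$. Let $T_\pi$ be its unattacked transition kernel. Its discounted occupancy measure is
$$m=(1-\gamma)\sum_{t\ge0}\gamma^t\mu T_\pi^t .$$

**Optimistic belief estimation:** For a temperature $w>0$, define
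$$\varphi(o,z)=V^\pi(z)-K\rho(o,z),\qquad \Phi(o)=w\log\int e^{\varphi(o,z)/w}\,m(dz),$$
$$b(dz\mid o)=e^{(\varphi(o,z)-\Phi(o))/w}\,m(dz).$$
Like A2B and A3B, this is a softmax belief built from one observation. It ranges over the states visited by the nominal policy, and favors those of high value.

> **Algorithm 1: the policy $\bar\pi$.** At every step:
> 1. Receive the observation $o$.
> 2. Draw $z\sim b(\cdot\mid o)$.
> 3. Play $a\sim\pi(\cdot\mid z)$ and discard $z$.

The policy $\bar\pi$ is stationary, memoryless and continuous in total variation. The normalizer $\Phi$ of its belief certifies its return under attack.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $\gamma\ell<1$. For any initial state $s$ and any attack $\nu$, let*
$$\mathcal E=\mathbb E\sum_{t\ge0}\gamma^t\rho(o_t,s_t)^2 .$$
*Then, for every $\beta>0$,*
$$U^{\bar\pi,\nu}(s)\ \ge\ \Phi(s)-\frac{K^2\mathcal E}{2w}-w\Big(1+D+\log\frac1{v(\beta)}\Big)-\frac{4K\beta}{1-\gamma\ell}.$$

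The attack enters only through its energy $\mathcal E$, so the theorem also covers rare, large perturbations.

The proof follows a free energy, equal to the expected score of the pair (state, sample) minus $w$ times its relative entropy with respect to $\lambda\otimes m$. Moving both points with the same action and noise satisfies a Bellman inequality for the score. It increases the relative entropy by at most $O((1+D)/H)$, because $\lambda$ and $m$ are almost invariant. Redrawing the sample from the belief at the true state can only increase the free energy. Redrawing it at a perturbed state costs a KL divergence, which is quadratic in the perturbation.

Balancing the two terms in $w$ gives the main result.

**Theorem 4.2 (Square-root law).** *Suppose Assumptions 1 and 2 hold and $\gamma\ell<1$. Given $\epsilon>0$, set*
$$\beta=\frac{(1-\gamma\ell)\epsilon}{8},\qquad C=1+D+\log H+2\log\frac1{v(\beta)},\qquad w=K\epsilon\sqrt{\frac H{2C}} .$$

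*(a) For every stationary $\pi$, every $\mu$ and every attack $\nu$ of radius $\epsilon$,*
$$\mathbb E_{s\sim\mu}\big[V^\pi(s)-U^{\bar\pi,\nu}(s)\big]\le K\epsilon\big(1+\sqrt{2CH}\big).$$

*(b) If $\pi$ is optimal from every state and $\mu=\lambda$, then*
$$\operatorname{Err}_\epsilon(\bar\pi)\le K\epsilon\big(1+\sqrt{2CH}\big).$$

Part (a) requires no regularity of $\pi$ or $V^\pi$. Part (b) includes initial states that lie exactly on a discontinuity of the optimal policy.

**Unstable dynamics:** When $\gamma\ell\ge1$, the optimal value need not be Lipschitz. A concave distance penalty handles this case.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold with $\ell\ge1$, and an optimal stationary policy exists. Choose $\alpha\in(0,1)$ with $\gamma\ell^\alpha<1$, and put $K_\alpha=L^\alpha/(1-\gamma\ell^\alpha)$. Define $C$ as in Theorem 4.2, using $\beta=\epsilon\big((1-\gamma\ell^\alpha)/12\big)^{1/\alpha}$. Then some stationary memoryless policy satisfies*
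$$\operatorname{Err}_\epsilon\le3K_\alpha\big(\epsilon\sqrt{CH}\big)^\alpha .$$

For the sampled control systems of Section 3, take $L_f\ge1$ and $\alpha=1/(2L_f)$. Then $K_\alpha\le2L^\alpha H$ and $C=O(\log(H/\epsilon))$, with constants depending on the system. The error per step, $\operatorname{Err}_\epsilon/H$, therefore vanishes whenever $\epsilon^2H\log(H/\epsilon)\to0$.

## 5 Lower Bounds

The lower bounds already hold for a point on a circle. Let $\mathcal S=\mathbb R/\mathbb Z$ with its usual distance and uniform measure, and let the actions be $\{-1,0,1\}$. For a step size $\sigma$, define the MDP $M_\sigma$ by
$$F(s,a)=s+\sigma a,\qquad R(s,a)=\min\{1/4,\rho(s,0)\}.$$
Here $L=\ell=1$, $D=0$ and $K=H$. The agent should move away from $0$, in either direction.

A policy is *observation-continuous* if it draws $a_t$ from a distribution $\pi_t(\cdot\mid o_0,\dots,o_t)$ that is continuous in the observations, using fresh randomness at each step. This class includes continuous frame-stacking and recurrent networks whose only inputs are observations. It also includes $\bar\pi$.

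**Theorem 5.1.** *Let $H\ge16$ and $N=\lceil H\rceil$.*

*(a) Let $\epsilon\le1/(4\sqrt H)$ and $\sigma=\epsilon/(4\sqrt N)$. In $M_\sigma$, every memoryless policy and every observation-continuous policy has*
$$\operatorname{Err}_\epsilon\ge K\epsilon\sqrt H/110 .$$

*(b) Let $\epsilon\le1/(4H)$ and $\sigma=\epsilon/4$. In $M_\sigma$, every deterministic memoryless policy has*
$$\operatorname{Err}_\epsilon\ge K\epsilon H/80 .$$

*Memoryless policies here may be discontinuous and may depend on time.*

In part (a), the attacker reports the agent's *mean* trajectory. From some initial state, this trajectory ends at $0$. Only the agent's own random fluctuations can break the tie, and the attacker hides them for $H$ steps.

For these MDPs, $C=1+\log H+2\log(4H/\epsilon)$, so Theorem 4.2(b) is sharp up to a logarithmic factor. In terms of error per step, the largest tolerable attack radius in the worst case is about $H^{-1/2}$ for randomized memoryless policies. For deterministic memoryless policies it is at most of order $H^{-1}$.

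## 6 Discussion and Limitations

For the MDPs and the uniform guarantee studied here, a belief based on the current observation attains the best memoryless rate, up to $\sqrt C$. Supplying a continuous policy with more observations cannot improve the exponent of the horizon. Other kinds of memory can. With deterministic dynamics, an agent that commits to an optimal action sequence for $o_0$ loses at most $2K\epsilon$. We do not determine the best rate for unrestricted policies under stochastic dynamics.

Assumption 2 excludes maps that collapse positive volume to a null set, such as clipping and resets. We do not know whether it can be removed. We also do not know whether the dependence of $C$ on dimension is necessary, or whether Theorem 4.2(a) is tight for a fixed start distribution.

Finally, the results concern the performance of $\bar\pi$, not the cost of running it. Sampling its belief may take time exponential in the dimension, and we report no experiments.

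## A Proofs and Additional Theory Results

We use the nonnegativity, chain rule, convexity and data-processing inequality of relative entropy. We also use Hoeffding's lemma: if $|g|\le c$, then $\log\mathbb Ee^g-\mathbb Eg\le c^2/2$.

The identity $m=(1-\gamma)\mu+\gamma mT_\pi$ gives two inequalities between measures:
$$mT_\pi\le m/\gamma,\qquad m\ge\mu/H. \tag{1}$$
The score $\varphi$ is bounded and $K$-Lipschitz in its first argument. Hence $\Phi$ is bounded and $K$-Lipschitz, and $b(\cdot\mid o)$ has a uniformly bounded density with respect to $m$.

For random states $x,z$, define the following functionals of their laws:
$$I(x,z)=\mathrm{KL}\big(\operatorname{law}(x,z)\,\|\,\lambda\otimes m\big),$$
$$\mathcal F(x,z)=\mathbb E\varphi(x,z)-wI(x,z),\qquad \mathcal G(x)=\mathbb E\Phi(x)-w\,\mathrm{KL}\big(\operatorname{law}(x)\,\|\,\lambda\big).$$

**Lemma A.1 (Redrawing the sample).** *If $I(x,z)<\infty$, then*
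$$\mathcal F(x,z)=\mathcal G(x)-w\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(z\mid x)\,\|\,b(\cdot\mid x)\big)\le\mathcal G(x).$$

*Proof.* The chain rule gives
$$I(x,z)=\mathrm{KL}(\operatorname{law}(x)\|\lambda)+\mathbb E\,\mathrm{KL}(\operatorname{law}(z\mid x)\|m).$$
Since the log-density of $b(\cdot\mid x)$ with respect to $m$ is $(\varphi(x,\cdot)-\Phi(x))/w$,
$$\mathbb E\,\mathrm{KL}(\operatorname{law}(z\mid x)\|m)=\mathbb E\,\mathrm{KL}(\operatorname{law}(z\mid x)\|b(\cdot\mid x))+\mathbb E[\varphi(x,z)-\Phi(x)]/w .$$
Substitute these into the definition of $\mathcal F$. ∎

**Lemma A.2 (Moving the pair).** *Suppose $I(x,z)<\infty$ and, given $(x,z)$, the pair $(a,\omega)$ has law $\pi(\cdot\mid z)\otimes P$. Put $x'=F(x,a,\omega)$ and $z'=F(z,a,\omega)$. Then $I(x',z')<\infty$ and*
$$\mathcal F(x,z)\le\mathbb ER(x,a)+\gamma\mathcal F(x',z')+w(1-\gamma)(1+D).$$

*Proof.* We first treat the score. By Assumption 1 and the Bellman equation for $V^\pi$,
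$$\mathbb E[R(x,a)+\gamma\varphi(x',z')\mid x,z]\ge V^\pi(z)-(L+\gamma\ell K)\rho(x,z)=\varphi(x,z). \tag{2}$$

Next we treat the entropy. Let $Q$ be the law of $(x,z,a,\omega)$, and let
$$Q_0=\lambda(dx)\,m(dz)\,\pi(da\mid z)\,P(d\omega).$$
The two measures have the same conditional law of $(a,\omega)$ given $(x,z)$, so $\mathrm{KL}(Q\|Q_0)=I(x,z)$.

Let $\Psi(x,z,a,\omega)=(F(x,a,\omega),z,a,\omega)$. By Assumption 2, the image measure $\Psi Q_0$ has density $j(x',a,\omega)$ with respect to $Q_0$. Therefore
$$\mathrm{KL}(\Psi Q\|Q_0)=\mathrm{KL}(\Psi Q\|\Psi Q_0)+\mathbb E\log j(x',a,\omega)\le I(x,z)+D(1-\gamma).$$
The inequality uses data processing, and then Assumption 2 conditionally on $(x,a)$.

Now apply the map $(x',z,a,\omega)\mapsto(x',F(z,a,\omega))$. It sends $\Psi Q$ to $\operatorname{law}(x',z')$ and sends $Q_0$ to $\lambda\otimes mT_\pi$. Data processing and (1) give
$$I(x',z')\le I(x,z)+D(1-\gamma)+\log(1/\gamma).$$
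Multiply by $\gamma$, and use $I(x,z)\ge0$ and $\gamma\log(1/\gamma)\le1-\gamma$. This gives
$$\gamma I(x',z')\le I(x,z)+(1-\gamma)(1+D). \tag{3}$$
The expectation of (2), combined with $w$ times (3), proves the lemma. ∎

**Lemma A.3 (Cost of a wrong observation).** *For all states $o,s,x$,*
$$w\,\mathrm{KL}\big(b(\cdot\mid o)\,\|\,b(\cdot\mid x)\big)\le\frac{K^2\rho(o,s)^2}{2w}+2K\rho(s,x).$$

*Proof.* Let $g=(\varphi(x,\cdot)-\varphi(o,\cdot))/w$. With expectations taken under $b(\cdot\mid o)$, the divergence equals $\log\mathbb Ee^g-\mathbb Eg$. Write $g=g_1+g_2$, where
$$g_1=\frac{\varphi(s,\cdot)-\varphi(o,\cdot)}w,\qquad g_2=\frac{\varphi(x,\cdot)-\varphi(s,\cdot)}w .$$
Then $|g_1|\le K\rho(o,s)/w$ and $|g_2|\le K\rho(s,x)/w$. Removing $g_2$ changes $\log\mathbb Ee^g-\mathbb Eg$ by at most $2\sup|g_2|$. Apply Hoeffding's lemma to $g_1$. ∎

**Proof of Theorem 4.1.** Let $(s_t,o_t,z_t,a_t,\omega_t)$ be the attacked process, with $s_0=s$. The law of $s_t$ may have infinite relative entropy, so we introduce a nearby trajectory for the analysis.

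Draw $x_0$ from $\lambda$ conditioned on $B(s,\beta)$, independently of the attacked process, and set
$$x_{t+1}=F(x_t,a_t,\omega_t).$$
Neither player observes this trajectory. Since $\omega_t$ is independent of $(s_t,x_t,a_t)$, Assumption 1 gives
$$\mathbb E\rho(s_t,x_t)\le\beta\ell^t. \tag{4}$$
Also,
$$\mathcal G(x_0)\ge\Phi(s)-K\beta-w\log(1/v(\beta)). \tag{5}$$

Given $(x_t,s_t,o_t)$, the sample $z_t$ has law $b(\cdot\mid o_t)$. If $\mathrm{KL}(\operatorname{law}(x_t)\|\lambda)$ is finite, then so is $I(x_t,z_t)$, because beliefs have bounded densities. Lemma A.2 then shows that $\mathrm{KL}(\operatorname{law}(x_{t+1})\|\lambda)$ is finite. By induction, all the entropies below are finite.

The conditional law of $z_t$ given $x_t$ is a mixture of the beliefs $b(\cdot\mid o_t)$. Lemma A.1, convexity, Lemma A.3 and (4) give
$$\mathcal G(x_t)\le\mathcal F(x_t,z_t)+\frac{K^2}{2w}\mathbb E\rho(o_t,s_t)^2+2K\beta\ell^t .$$
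Apply Lemma A.2 to $(x_t,z_t)$, and then Lemma A.1 to the moved pair. The result is
$$\mathcal G(x_t)\le\mathbb ER(x_t,a_t)+\gamma\mathcal G(x_{t+1})+w(1-\gamma)(1+D)+\frac{K^2}{2w}\mathbb E\rho(o_t,s_t)^2+2K\beta\ell^t .$$
Multiply by $\gamma^t$ and sum. Since $\mathcal G\le\sup\Phi\le H$, we have $\limsup_t\gamma^t\mathcal G(x_t)\le0$. Thus
$$\mathcal G(x_0)\le\sum_t\gamma^t\mathbb ER(x_t,a_t)+w(1+D)+\frac{K^2\mathcal E}{2w}+\frac{2K\beta}{1-\gamma\ell}.$$
By (4), the reward sum is at most $U^{\bar\pi,\nu}(s)+L\beta/(1-\gamma\ell)=U^{\bar\pi,\nu}(s)+K\beta$. Combine this with (5) and use $2K\beta\le2K\beta/(1-\gamma\ell)$. ∎

**Proof of Theorem 4.2.** We bound $\Phi$ from below in each case.

For (a), take a maximal set of points at pairwise distances greater than $2\beta$. Their $\beta$-balls are disjoint, so there are at most $1/v(\beta)$ of them. Assigning each state to a nearest such point partitions $\mathcal S$ into at most $1/v(\beta)$ Borel cells of diameter at most $4\beta$.

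Let $s$ lie in a cell $Z$ with $\mu(Z)>0$. By (1) and Jensen's inequality,
$$\Phi(s)\ge\mathbb E_{z\sim\mu}[V^\pi(z)\mid z\in Z]-4K\beta-w\log\frac H{\mu(Z)} .$$
Average over $s\sim\mu$. The entropy of the partition is at most $\log(1/v(\beta))$, so
$$\mathbb E_\mu\Phi\ge\mathbb E_\mu V^\pi-4K\beta-w\log\frac H{v(\beta)} .$$

For (b), every $z\in B(s,\beta)$ satisfies $\varphi(s,z)\ge V^*(s)-2K\beta$. By (1), this ball has $m$-measure at least $v(\beta)/H$. Hence, for every $s$,
$$\Phi(s)\ge V^*(s)-2K\beta-w\log\frac H{v(\beta)} .$$

In both cases $\mathcal E\le H\epsilon^2$. Theorem 4.1 therefore bounds the loss by
$$\frac{K^2H\epsilon^2}{2w}+wC+\frac{8K\beta}{1-\gamma\ell}=K\epsilon\sqrt{2CH}+K\epsilon .\qquad∎$$

**Proof of Theorem 4.3.** Use Algorithm 1 with an optimal $\pi$, with $\mu=\lambda$, and with
$$\varphi(x,z)=V^*(z)-K_\alpha(\rho(x,z)+\delta)^\alpha,\qquad \delta=\epsilon\sqrt{CH},\qquad w=K_\alpha\delta^\alpha/C .$$
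We check each place where the form of the score was used.

Write $r=\rho(x,z)$. Rewards differ by at most $\min\{1,Lr\}\le(Lr)^\alpha$. Jensen's inequality and $\ell\ge1$ give
$$\mathbb E(\rho(x',z')+\delta)^\alpha\le\ell^\alpha(r+\delta)^\alpha .$$
Since $L^\alpha+\gamma\ell^\alpha K_\alpha=K_\alpha$, inequality (2) still holds. So do Lemmas A.1 and A.2. Value iteration with the same estimates at $\delta=0$ shows that $V^*$ is $\alpha$-Hölder with constant $K_\alpha$.

In its first argument, $\varphi$ is Lipschitz with constant $K_\alpha\delta^{\alpha-1}$ and $\alpha$-Hölder with constant $K_\alpha$. In Lemma A.3, use the first property for $g_1$ and the second for $g_2$. The bound becomes
$$\frac{K_\alpha^2\delta^{2\alpha-2}\rho(o,s)^2}{2w}+2K_\alpha\rho(s,x)^\alpha .$$
By (4) and Jensen's inequality, $\mathbb E\rho(s_t,x_t)^\alpha\le\beta^\alpha\ell^{\alpha t}$. The error $K\beta$ in (5) and the error $K\beta$ in the reward sum each become $K_\alpha\beta^\alpha$. The proof of Theorem 4.1 now gives
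$$U^{\bar\pi,\nu}(s)\ge\Phi(s)-\frac{K_\alpha^2\delta^{2\alpha-2}H\epsilon^2}{2w}-w\Big(1+D+\log\frac1{v(\beta)}\Big)-\frac{4K_\alpha\beta^\alpha}{1-\gamma\ell^\alpha}.$$
Restricting the integral defining $\Phi(s)$ to $B(s,\beta)$ gives
$$\Phi(s)\ge V^*(s)-K_\alpha\delta^\alpha-2K_\alpha\beta^\alpha-w\log(H/v(\beta)).$$
The total loss is therefore at most
$$K_\alpha\delta^\alpha+\frac{K_\alpha^2\delta^{2\alpha-2}H\epsilon^2}{2w}+wC+\frac{6K_\alpha\beta^\alpha}{1-\gamma\ell^\alpha}
=K_\alpha\Big(\delta^\alpha+\frac{\delta^\alpha}2+\delta^\alpha+\frac{\epsilon^\alpha}2\Big).$$
Since $\epsilon\le\delta$, this is at most $3K_\alpha\delta^\alpha$. ∎

**Proof of Theorem 5.1.** Lift trajectories from the circle to $\mathbb R$. In both parts, $16\le N\le17H/16$ and the hypotheses imply
$$\epsilon\le\sigma N\le1/12,\qquad \gamma^{2N}\ge\big((15/16)^{16}\big)^{17/8}>1/10. \tag{6}$$

*The mean trajectory.* Given $c_0\in\mathbb R$, define a deterministic sequence by $c_{t+1}=c_t+\sigma\bar a_t$, where $\bar a_t\in[-1,1]$ is chosen as follows.

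- For an observation-continuous policy, $\bar a_t$ is the mean action when the observations are $c_0,\dots,c_t$.
- For a memoryless policy, $\bar a_t$ is the mean action at time $t$ when the observation is uniform on $[c_t-\epsilon/2,c_t+\epsilon/2]$.

In the second case, $\bar a_t$ is continuous in $c_t$, being a moving average of a bounded measurable function. In both cases, $c_N$ is therefore continuous in $c_0$, and $|c_N-c_0|\le\sigma N$. By the intermediate value theorem, some $c_0\in[-\sigma N,\sigma N]$ has $c_N=0$. Start the system at $s_0=c_0$.

*The cost of following it.* Every trajectory from $s_0$ earns at most
$$R_t^*=\min\{1/4,\ |c_0|+\sigma t\}$$
at time $t$. Moving away from $0$, and stopping once the distance is at least $1/4$, attains all these rewards. Thus $V^*(s_0)=\sum_t\gamma^tR_t^*$.

Suppose $|s_N|\le\epsilon/2$. For $N\le t\le2N$, the actual reward is at most $\epsilon/2+\sigma(t-N)$, whereas $R_t^*=|c_0|+\sigma t$ by (6). The difference is at least $\sigma N/2$. Hence an attack that ensures $|s_N|\le\epsilon/2$ with probability at least $p$ proves
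$$\operatorname{Err}_\epsilon\ge p\cdot\frac N{10}\cdot\frac{\sigma N}2 . \tag{7}$$

*Part (a).* Consider first a scheduled stream of observations. For an observation-continuous policy it is $o_t=c_t$. For a memoryless policy it is $o_t=c_t+u_t$, with $u_t$ i.i.d. uniform on $[-\epsilon/2,\epsilon/2]$. Under this stream, the actions are independent, with means $\bar a_t$ and variances at most $1$. Moreover,
$$s_t-c_t=\sigma\sum_{i<t}(a_i-\bar a_i).$$
Kolmogorov's maximal inequality gives
$$\Pr\Big(\max_{t\le N}|s_t-c_t|>\epsilon/2\Big)\le\frac{4\sigma^2N}{\epsilon^2}=\frac14 .$$
The actual attack follows the schedule until time $N$ or until $|s_t-c_t|>\epsilon/2$, whichever comes first, and then reports the truth. It has radius $\epsilon$. With probability at least $3/4$, it follows the whole schedule and $|s_N|\le\epsilon/2$. By (7),
$$\operatorname{Err}_\epsilon\ge\frac{3}{320}\epsilon N^{3/2}\ge\frac{K\epsilon\sqrt H}{110}.$$

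*Part (b).* Since $\bar a_t$ is an average of deterministic actions, the interval $[c_t-\epsilon/2,c_t+\epsilon/2]$ contains an observation producing an action at least $\bar a_t$. It also contains one producing an action at most $\bar a_t$. The attack reports the first when $s_t\le c_t$ and the second otherwise.

Each step changes $s_t-c_t$ by at most $2\sigma$, in the direction opposite to its sign. By induction, $|s_t-c_t|\le2\sigma=\epsilon/2$ for all $t$. The attack therefore has radius $\epsilon$, and (7) holds with $p=1$. This gives
$$\operatorname{Err}_\epsilon\ge\frac{\epsilon N^2}{80}\ge\frac{K\epsilon H}{80}.\qquad∎$$
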